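\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[top=2.8cm,bottom=2.8cm,left=3.2cm,right=3.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\fr}{\widetilde{f}_\rho}

\begin{document}
\title{A Short Convergence Proof for\\ Online Pairwise Learning with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
OPERA is the online gradient method for pairwise least squares in a reproducing kernel Hilbert space, run without projection or regularization. Ying and Zhou bounded the error of its last iterate, with high probability, by a $\K$-functional plus an explicit remainder. We give a short proof of their theorem, with smaller constants and a smaller logarithmic factor. The proof follows one real quantity, a Moreau envelope of the excess risk, whose square root starts below the $\K$-functional and ends close to the error of the last iterate. Its increments are found by expanding a square. No integral operators or spectral estimates are needed, and the only result quoted is the scalar Azuma--Hoeffding inequality.
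\end{abstract}

\section{Introduction}

Let $\X\subset\R^d$ be compact, let $M>0$, and let $z_t=(x_t,y_t)$, $t\ge1$, be independent examples from a distribution $\rho$ on $\X\times[-M,M]$. In pairwise learning, of which ranking is a standard instance, a hypothesis is scored on two examples at a time. With the least-square loss, $f(x,x')$ should predict the difference $y-y'$.

We take hypotheses from the reproducing kernel Hilbert space $\HK$ of a nonzero Mercer kernel $K$ on $\X^2=\X\times\X$. Thus $K$ is continuous, symmetric and positive semi-definite, and its sections satisfy $f(x,x')=\langle f,K_{(x,x')}\rangle_K$ for $f\in\HK$. Ying and Zhou \cite{YZ} studied the Online Pairwise lEaRning Algorithm (OPERA), which pairs each new example with all earlier ones and takes a gradient step in $\HK$. Its analysis faces two obstacles: the iterates need not stay bounded, and the reuse of old examples biases the gradient.

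The purpose of this paper is to give a simpler proof of the main theorem of \cite{YZ}. The original proof solves the recursion in terms of products of operators and estimates the resulting approximation error and two sample errors separately. We instead derive one scalar inequality of the form
\[
V_{t+1}^2\le V_t^2+2\xi_t+c_t^2,\qquad |\xi_t|\le c_tV_t,
\]
where $V_t^2$ is a Moreau envelope of the excess risk at the current iterate. Potentials of this kind appear in recent work on stochastic gradient descent \cite{CR,GS}. The norm of a sum of independent vectors obeys an inequality of the same form, so one elementary lemma controls both the algorithm and its bias.

Section \ref{sec:main} states the results, and Section \ref{sec:related} compares the argument with earlier ones. Section \ref{sec:tech} contains three lemmas, from which the results are derived in Section \ref{sec:proof}. Section \ref{sec:conclusion} has closing remarks.

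\section{Main Results}\label{sec:main}

Let $f_\rho(x)=\EX[y\mid x]$. The target is the pairwise regression function $\fr(x,x')=f_\rho(x)-f_\rho(x')$. We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L^2_\rho=L^2(\X^2,\rho_\X\otimes\rho_\X)$, where $\rho_\X$ is the law of $x$. The excess risk of $f$ is then $\|f-\fr\|_\rho^2$. Put $\kappa=\sup_{x,x'}\|K_{(x,x')}\|_K$, so that $|f(x,x')|\le\kappa\|f\|_K$.

\begin{definition}
OPERA with step sizes $\gamma_t>0$ starts from $f_1=f_2=0$ and sets, for $t\ge2$,
\begin{equation}\label{eq:opera}
f_{t+1}=f_t-\gamma_tG_t,\qquad
G_t=\frac1{t-1}\sum_{j=1}^{t-1}\bigl(f_t(x_t,x_j)-y_t+y_j\bigr)K_{(x_t,x_j)}.
\end{equation}
\end{definition}

How well $\HK$ approximates the target is measured by the $\K$-functional
\[
\K(s,\fr)=\inf_{h\in\HK}\bigl\{\|h-\fr\|_\rho+s\|h\|_K\bigr\},\qquad s>0.
\]
The following statement contains Theorem 1 of \cite{YZ}.

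\begin{theorem}\label{thm:main}
Let $\gamma_t=t^{-\theta}/\mu$, where $\frac12<\theta<1$ and $\mu\ge\kappa^2$, and put $\alpha=\min(\theta-\frac12,\frac{1-\theta}2)$. For every $T\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|f_{T+1}-\fr\|_\rho\le\K\bigl(\sqrt\mu\,T^{-\frac{1-\theta}2},\fr\bigr)
+\frac{102\,\kappa M}{\sqrt{\mu(1-\theta)}}\,T^{-\alpha}\log T\,\sqrt{\log\frac{2T}\delta}.
\end{equation}
\end{theorem}

Almost sure convergence and explicit rates (Corollary 1 and Theorem 2 of \cite{YZ}) follow from it.

\begin{corollary}\label{cor:as}
With the step sizes of Theorem \ref{thm:main}, almost surely
\[
\lim_{T\to\infty}\|f_{T+1}-\fr\|_\rho=\inf_{h\in\HK}\|h-\fr\|_\rho .
\]
\end{corollary}

The rates assume regularity of the target relative to the compact positive operator $L_Ku=\iint u(x,x')K_{(x,x')}\,d\rho_\X(x)d\rho_\X(x')$ on $L^2_\rho$. This operator plays no part in the proof of Theorem \ref{thm:main}.

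\begin{theorem}\label{thm:rates}
Assume that $\fr\in L_K^\beta(L^2_\rho)$ for some $\beta>0$. Let $\gamma_t=t^{-\theta}/\mu$ with $\mu\ge\kappa^2$ and $\theta=\min(\frac{2\beta+1}{2\beta+2},\frac23)$. There is a constant $C$ such that, for every $T\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\|f_{T+1}-\fr\|_\rho\le C\,T^{-\min(\frac\beta{2\beta+2},\frac16)}\log T\,\sqrt{\log(2T/\delta)}.
\]
\end{theorem}

\section{Related Work and Discussions}\label{sec:related}

We first consider work on pairwise learning. Online-to-batch bounds for bounded losses were given in \cite{Kar,Wang}. For the last iterate without constraints, Ying and Zhou proved the following.

\medskip
\noindent{\bf Theorem A} \cite[Theorem 1]{YZ}. {\em Under the hypotheses of Theorem \ref{thm:main}, with probability at least $1-\delta$,
\[
\|f_{T+1}-\fr\|_\rho\le\K\bigl(\sqrt{6\mu}(1+\kappa)T^{-\frac{1-\theta}2},\fr\bigr)+C_{\theta,\kappa}\,T^{-\alpha}\log T\,\log(8T/\delta).
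\]}

The explicit constant $C_{\theta,\kappa}$ in their proof is at least $240\,\kappa M/\sqrt{\mu(1-\theta)}$, and $\K(s,\fr)$ is nondecreasing in $s$. Hence each term of (\ref{eq:main}) is at most the corresponding term of Theorem A. The two proofs compare as follows.
\begin{itemize}
\item The proof in \cite{YZ} expands the error in the products $\prod_\ell(I-\gamma_\ell L_K)$. It then needs a spectral estimate from \cite{YP}, the description of $\HK$ through $L_K^{1/2}$, and a lemma on the approximation error. Here the definition of $V_t$ and Lemma \ref{lem:step} take the place of all of these.
\item Its sample errors are bounded by two inequalities for Hilbert-valued variables, of Bennett and of Pinelis--Bernstein type. Here both are replaced by the scalar Lemma \ref{lem:scalar}.
\item Its appendix is devoted to two weighted sums of step sizes, with a separate case at $\theta=2/3$. Here there is one sum, and a partial fraction identity bounds it for all $\theta$.
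\end{itemize}
We keep two ideas from \cite{YZ}. One is the bound on $\|f_t\|_K$, reproved as Lemma \ref{lem:norm}. The other is to view the conditional bias as an average of independent vectors; the tensors we use for this correspond to their Hilbert--Schmidt operators.

Among later papers, \cite{LLZZ,YZ2} treat more general convex losses and bound the error in expectation. Chen and Lei \cite{CL} obtain faster rates for OPERA through an additional induction that refines the bound on $\|f_t\|_K$. We do not recover those rates.

We turn to the sources of the method. Davis and Drusvyatskiy \cite{DD} used a Moreau envelope as a potential for stochastic gradient methods. For last-iterate bounds, an envelope whose parameter shrinks with the remaining step sizes appears in Grimmer and Shen \cite[Section 2.1]{GS} and is the basis of the analysis of Condat and Richt\'arik \cite{CR}. Lemma \ref{lem:step} is a pathwise form of that idea. It suits the present problem because the initial value of the envelope is a quadratic version of the $\K$-functional. Lemma \ref{lem:scalar} is a variant of the Hoeffding inequality in Hilbert space \cite{Pinelis} that allows a drift. For the general principle of deriving martingale bounds from pathwise inequalities, see \cite{RS}. Our contribution is to combine these ideas so that they handle the biased gradient with high probability and keep the coefficient $1$ in front of the $\K$-functional.

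\section{The Potential and Technical Estimates}\label{sec:tech}

Replacing $(K,\gamma_t,y)$ by $(K/\mu,\mu\gamma_t,y/(2M))$ divides $f_t$ and $\fr$ by $2M$, multiplies the norm of $\HK$ by $\sqrt\mu$, and divides $\kappa$ by $\sqrt\mu$. Both sides of (\ref{eq:main}) are then divided by $2M$. In this section and in the proof of Theorem \ref{thm:main} we may therefore assume
\[
\mu=1,\qquad \gamma_t=t^{-\theta},\qquad \kappa\le1,\qquad M=\tfrac12 .
\]

\subsection{Deterministic estimates}

Fix $T\ge2$ and write $D(f)=\|f-\fr\|_\rho$. For $2\le t\le T+1$ define $V_t\ge0$ by
\begin{equation}\label{eq:V}
V_t^2=\min_{h\in\HK}\bigl\{D(h)^2+\lambda_t\|f_t-h\|_K^2\bigr\},\qquad
\lambda_t=\frac{T^\theta}{T+2-t}.
\end{equation}
This minimization is an orthogonal projection of $(\fr,f_t)$ onto the closed subspace $\{(h,h):h\in\HK\}$ of $L^2_\rho\times\HK$. So the minimizer $h_t$ exists and depends continuously on $f_t$. Put $d_t=f_t-h_t$.

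The two ends of the sequence $V_t$ match the two sides of (\ref{eq:main}). Since $f_2=0$,
\begin{equation}\label{eq:start}
V_2\le\K\bigl(T^{-\frac{1-\theta}2},\fr\bigr)\le\|\fr\|_\rho\le1,
\end{equation}
and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:end}
D(f_{T+1})\le D(h_{T+1})+\kappa\|d_{T+1}\|_K\le\sqrt{1+\kappa^2T^{-\theta}}\;V_{T+1}.
\end{equation}
In between, the progress of each gradient step pays for the increase of $\lambda_t$.

\begin{lemma}\label{lem:step}
For $2\le t\le T$ we have $V_{t+1}^2\le V_t^2+2\xi_t+\gamma_t^2\lambda_{t+1}\|G_t\|_K^2$, where
\[
\xi_t=\gamma_t\lambda_{t+1}\bigl(\langle f_t-\fr,d_t\rangle_\rho-\langle G_t,d_t\rangle_K\bigr).
\]
\end{lemma}

\begin{proof}
Taking $h=h_t$ in the definition of $V_{t+1}$ gives
\begin{align*}
V_{t+1}^2&\le D(h_t)^2+\lambda_{t+1}\|d_t-\gamma_tG_t\|_K^2\\
&=V_t^2+(\lambda_{t+1}-\lambda_t)\|d_t\|_K^2-2\gamma_t\lambda_{t+1}\langle G_t,d_t\rangle_K+\gamma_t^2\lambda_{t+1}\|G_t\|_K^2 .
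\end{align*}
Taking $h=f_t$ in the definition of $V_t$ gives
\[
\lambda_t\|d_t\|_K^2\le D(f_t)^2-D(h_t)^2\le2\langle f_t-\fr,d_t\rangle_\rho .
\]
The claim follows because $\lambda_{t+1}-\lambda_t=T^{-\theta}\lambda_{t+1}\lambda_t\le\gamma_t\lambda_{t+1}\lambda_t$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $R_t=\sqrt{t^{1-\theta}/(1-\theta)}$. For $t\ge2$ we have $1+\|f_t\|_K^2\le R_t^2$ and $\|G_t\|_K\le\sqrt2\,\kappa R_t$.
\end{lemma}

\begin{proof}
Put $p_j=f_t(x_t,x_j)$ and $r_j=p_j-y_t+y_j$. Then $r_j^2-2r_jp_j\le(r_j-p_j)^2\le1$. By convexity of $\|\cdot\|_K^2$ and $\gamma_t\kappa^2\le1$,
\[
\|f_{t+1}\|_K^2-\|f_t\|_K^2=\gamma_t^2\|G_t\|_K^2-2\gamma_t\langle G_t,f_t\rangle_K
\le\frac{\gamma_t}{t-1}\sum_{j=1}^{t-1}(r_j^2-2r_jp_j)\le\gamma_t .
\]
Hence $1+\|f_t\|_K^2\le\sum_{j=1}^{t-1}j^{-\theta}\le R_t^2$, and $\|G_t\|_K\le\kappa(1+\|f_t\|_K)\le\sqrt2\,\kappa R_t$.
\end{proof}

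\subsection{A scalar probability inequality}

Let $(\F_t)$ be a filtration. We use the Azuma--Hoeffding inequality \cite[Lemma A.7]{CBL} in the following form. If $\zeta_m,\dots,\zeta_n$ are real, adapted, and satisfy $|\zeta_t|\le c_t$ for constants $c_t$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\sum_{t=m}^n\bigl(\zeta_t-\EX[\zeta_t\mid\F_{t-1}]\bigr)\le\Bigl(2\log\frac1\delta\,\sum_{t=m}^nc_t^2\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $U_t\ge0$, $b_t\ge0$ and $\eta_t$ be bounded random variables, with $U_t,b_t$ measurable for $\F_{t-1}$ and $\eta_t$ measurable for $\F_t$. Suppose that, for constants $c_t>0$ and all $m\le t\le n$,
\[
U_{t+1}^2\le U_t^2+2\eta_t+c_t^2,\qquad|\eta_t|\le c_tU_t,\qquad\EX[\eta_t\mid\F_{t-1}]\le b_tU_t .
\]
Then, for $0<\delta<1$, with probability at least $1-\delta$,
\[
U_{n+1}\le U_m+\sum_{t=m}^nb_t+\Bigl(1+\sqrt{2\log(1/\delta)}\Bigr)\Bigl(\sum_{t=m}^nc_t^2\Bigr)^{1/2}.
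\]
\end{lemma}

\begin{proof}
Let $W_t=(U_t^2+\sum_{j=t}^nc_j^2)^{1/2}$. For $t\le n$ we have $2W_tW_{t+1}\le W_t^2+W_{t+1}^2\le2W_t^2+2\eta_t$, that is, $W_{t+1}\le W_t+\zeta_t$ with $\zeta_t=\eta_t/W_t$. Summing over $t$,
\[
U_{n+1}=W_{n+1}\le U_m+\Bigl(\sum_{t=m}^nc_t^2\Bigr)^{1/2}+\sum_{t=m}^n\zeta_t .
\]
Since $W_t\ge U_t$ and $W_t$ is $\F_{t-1}$-measurable, $|\zeta_t|\le c_t$ and $\EX[\zeta_t\mid\F_{t-1}]\le b_t$. Now apply (\ref{eq:azuma}).
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\noindent{\bf Proof of Theorem \ref{thm:main}.}
The case $T=1$ holds because $f_2=0$ and $\|\fr\|_\rho\le D(h)+\|h\|_K$ for all $h\in\HK$. Let $T\ge2$ and let $\F_t$ be generated by $z_1,\dots,z_t$. Then $f_t$, $d_t$ and $V_t$ are bounded and $\F_{t-1}$-measurable. We shall apply Lemma \ref{lem:scalar} to $V_t$ and $\xi_t$, with
\[
c_t=4\kappa\gamma_tR_t\sqrt{\lambda_{t+1}},\qquad 2\le t\le T .
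\]

\smallskip
\noindent{\em Step 1: the hypotheses.}
Lemmas \ref{lem:step} and \ref{lem:norm} give $V_{t+1}^2\le V_t^2+2\xi_t+c_t^2$. For the other two hypotheses we write $\xi_t$ as an inner product that separates the iterate from the data. In the separable Hilbert space $(\R\oplus\HK)\otimes\HK$ put
\[
\Phi(z,z')=\bigl(y'-y,\,K_{(x,x')}\bigr)\otimes K_{(x,x')} .
\]
Then $\|\Phi\|\le\sqrt2\,\kappa$ and, for all $f,d\in\HK$,
\[
\bigl\langle(1,f)\otimes d,\,\Phi(z,z')\bigr\rangle=\bigl(f(x,x')-y+y'\bigr)\,d(x,x').
\]
The mean of the right side under $\rho\otimes\rho$ is $\langle f-\fr,d\rangle_\rho$. So, with $\Psi=(\EX\Phi-\Phi)/(2\sqrt2\,\kappa)$, which has mean zero and norm at most $1$,
\[
\xi_t=\Bigl\langle u_t,\ \frac1{t-1}\sum_{j=1}^{t-1}\Psi(z_t,z_j)\Bigr\rangle,\qquad
u_t=2\sqrt2\,\kappa\gamma_t\lambda_{t+1}\,(1,f_t)\otimes d_t .
\]
We have $\|(1,f_t)\|\le R_t$ and $\lambda_{t+1}\|d_t\|_K^2\le2\lambda_t\|d_t\|_K^2\le2V_t^2$. Thus $|\xi_t|\le\|u_t\|\le c_tV_t$.

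Let $X_j=\int\Psi(z,z_j)\,d\rho(z)$ and $S_n=X_1+\dots+X_n$, with $S_0=0$. As $u_t$ is $\F_{t-1}$-measurable and $z_t$ is independent of $\F_{t-1}$,
\[
\EX[\xi_t\mid\F_{t-1}]=\frac{\langle u_t,S_{t-1}\rangle}{t-1}\le b_tV_t,\qquad\text{where } b_t=\frac{c_t\|S_{t-1}\|}{t-1}.
\]

\smallskip
\noindent{\em Step 2: concentration.}
Write
\[
\Lambda=1+\sqrt{2\log(T/\delta)},\qquad\sigma^2=\sum_{t=2}^Tc_t^2,\qquad H=\sum_{n=1}^{T-1}\frac1n\ge1 .
\]
By Lemma \ref{lem:scalar}, $V_{T+1}\le V_2+\sum_{t=2}^Tb_t+\Lambda\sigma$ with probability at least $1-\delta/T$.

The same lemma bounds $b_t$. The $X_t$ are independent, have mean zero and norm at most $1$, and
\[
\|S_t\|^2\le\|S_{t-1}\|^2+2\langle S_{t-1},X_t\rangle+1 .
\]
So the lemma applies to $U_t=\|S_{t-1}\|$ and $\eta_t=\langle S_{t-1},X_t\rangle$, with $1$ and $0$ in place of $c_t$ and $b_t$. For each $1\le n\le T-1$ it gives $\|S_n\|\le\Lambda\sqrt n$ with probability at least $1-\delta/T$.

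With probability at least $1-\delta$ all $T$ of these bounds hold. Then, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:VT}
V_{T+1}\le V_2+\Lambda\sum_{t=2}^T\frac{c_t}{\sqrt{t-1}}+\Lambda\sigma\le V_2+2\Lambda\sigma\sqrt H .
\end{equation}

\smallskip
\noindent{\em Step 3: the sum.}
By partial fractions,
\[
c_t^2=\frac{16\kappa^2}{1-\theta}\cdot\frac{T^\theta t^{2-3\theta}}{t(T+1-t)}
=\frac{16\kappa^2}{1-\theta}\cdot\frac{T^\theta t^{2-3\theta}}{T+1}\Bigl(\frac1t+\frac1{T+1-t}\Bigr).
\]
For $1\le t\le T$ we have $T^{\theta-1}t^{2-3\theta}\le\max(T^{\theta-1},T^{1-2\theta})=T^{-2\alpha}$. Therefore $\sigma^2\le32\,\varepsilon^2H$ with $\varepsilon=\kappa T^{-\alpha}/\sqrt{1-\theta}$. Insert this and (\ref{eq:VT}) into (\ref{eq:end}). Since $V_2\le1$ and $\kappa^2T^{-\theta}\le\min(1,\varepsilon)$,
\[
D(f_{T+1})\le\sqrt{1+\kappa^2T^{-\theta}}\,\bigl(V_2+8\sqrt2\,\varepsilon\Lambda H\bigr)\le V_2+17\,\varepsilon\Lambda H .
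\]
Finally, $\Lambda\le2\sqrt{\log(2T/\delta)}$, and $H\le\frac32\log T$ because $\frac1n\le\frac32\log\frac{n+1}n$. Together with (\ref{eq:start}), this is (\ref{eq:main}) for $\mu=1$ and $M=\frac12$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:as}.}
Take $\delta=T^{-2}$ in Theorem \ref{thm:main}. By the Borel--Cantelli lemma, almost surely (\ref{eq:main}) holds for all large $T$. Its last term tends to zero, and $\limsup_{s\to0}\K(s,\fr)\le\|h-\fr\|_\rho$ for each $h\in\HK$. This bounds the upper limit by the infimum. The matching lower bound holds because $f_{T+1}\in\HK$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:rates}.}
The range of $L_K^\beta$ shrinks as $\beta$ grows, while the step sizes and the claimed rate are the same for all $\beta\ge\frac12$. So assume $\beta\le\frac12$, in which case $\alpha=\beta(1-\theta)=\frac\beta{2\beta+2}$.

Write $\fr=L_K^\beta v$. Let $\nu_k$ be the positive eigenvalues of $L_K$, with eigenfunctions $e_k=\nu_k^{-1}L_Ke_k\in\HK$ orthonormal in $L^2_\rho$. The reproducing property gives $\langle e_k,e_l\rangle_K=\nu_k^{-1}\langle e_k,e_l\rangle_\rho$. Hence the finite sum $h=\sum_{\nu_k\ge s^2}\nu_k^\beta\langle v,e_k\rangle_\rho\,e_k$ satisfies
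\[
\|h-\fr\|_\rho\le s^{2\beta}\|v\|_\rho,\qquad\|h\|_K\le s^{2\beta-1}\|v\|_\rho .
\]
Thus $\K(s,\fr)\le2s^{2\beta}\|v\|_\rho$, and the first term of (\ref{eq:main}) is at most $2\mu^\beta\|v\|_\rho T^{-\alpha}$. \hfill$\Box$

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for OPERA follows from a one-step inequality for a Moreau envelope, a bound on the norm of the iterates, and the scalar Azuma--Hoeffding inequality.

Two questions remain. First, the proof bounds the gradient by its worst-case size, of order $R_t$. We do not know whether an equally short argument can use its typical size and reach the faster rates of \cite{CL}. Second, Lemma \ref{lem:step} uses only the convexity of the risk, whereas Lemma \ref{lem:norm} and the tensor formula for $\xi_t$ use the form of the least-square loss. Substitutes for these two steps would be the main requirement for extending the argument to other losses.

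\end{document}
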